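\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\osc}{osc}

\title{Identifying Spillovers in Saturation Experiments\\ When Take-up Is Strategic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper recovers population-average spillover effects from a randomized saturation experiment in which each subject's decision to accept treatment depends on the decisions of her peers. Take-up is a Nash equilibrium of a game that differs across groups in unobserved, possibly infinite-dimensional ways, and that may be arbitrarily related to potential outcomes. We give a necessary and sufficient condition on take-up for identification in large groups. It is a single equation, and it holds in the usual logit, probit and linear models of social interactions once a binary covariate shifts take-up. We then show that an ordinary Bernoulli experiment already contains the variation needed to use this condition: the chance imbalance in who receives an offer. With $G$ groups of size $n$, a closed-form weighted average has error of order $\sqrt{n/G}+\log n/\sqrt n$ under any equilibrium selection rule. No estimator can improve on the first term, even in a linear model. Thus, as groups grow, uniformly consistent estimation is possible if and only if $G/n\to\infty$. Randomizing the composition of offers on purpose restores the rate $G^{-1/2}$.
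\end{abstract}

\section{Introduction}

A program that affects the outcomes of those who stay out of it will often affect their wish to join. If job placement services help Bob at Alice's expense, Alice has more reason to enroll when Bob does. If Bob's vaccine protects Alice, she has less. Randomized saturation experiments measure spillovers by varying the share of each group that is offered treatment \citep{HH}. \citet{DGOS}, henceforth DGOS, show that these experiments recover the structural effects of own and peers' treatment even when some subjects decline their offers. Their argument rests on \emph{individualistic offer response} (IOR): whether Alice accepts does not depend on which of her peers received offers. IOR fails in both of our examples. DGOS note that their estimands have no clear causal meaning without it, and leave its relaxation as an open problem.

In this paper we drop IOR. We keep three other assumptions of DGOS: spillovers stay within known groups, they operate through the share of peers who are treated, and only those offered treatment can take it. We let take-up be any Nash equilibrium of a threshold game. Each group has its own \emph{take-up curves}, which give the share of each observed stratum, say men and women, that would accept treatment at each level of peer take-up. These curves are unobserved and may be correlated with potential outcomes, which need not follow any functional form.

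The difficulty is a form of selection that randomization does not remove. As the saturation rises, a group with strong peer effects passes quickly through any given take-up rate, so it is rarely observed there. Groups are in effect sampled with weight equal to the reciprocal of their own social multiplier. Because each group is seen once, this weight is unknown. Conditioning on the share of compliers, as DGOS do, leaves it in place.

We have three main results. The first characterizes when the weight can be undone (Theorem~\ref{thm:id}). Whereas IOR says that no stratum's acceptance rate responds to peers, it is enough that \emph{one function} of these rates does not respond, provided that the function is not scale-free. A difference or an odds ratio will do; a ratio will not. The general form of this condition is also necessary, even for a researcher who knows the distribution of take-up curves.

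Our second and central result is that no new instrument is needed (Theorems~\ref{thm:moment} and~\ref{thm:est}). Undoing the weight requires variation in the composition of offers across strata. An ordinary experiment offers treatment to all strata with the same probability, so this variation disappears as groups grow. But in a group of $n$ people the realized composition fluctuates at order $n^{-1/2}$, and the equilibrium responds. We show that the effects of discreteness and equilibrium selection are smaller on average, of order $(\log n)/n$, so that this response can be extracted from a sample of $G$ groups. The estimator is a weighted average with known weights. It requires no estimate of any group's peer effects.

The third result shows that the cost of relying on chance is unavoidable (Theorem~\ref{thm:lower}). In an ordinary experiment the worst-case error of every estimator is at least of order $\min\{1,\sqrt{n/G}\}$, even when take-up and outcomes are both linear. This reverses the role of group size. Inference in DGOS requires $n$ to be much larger than $G$. Without IOR, consistency requires $G$ to be much larger than $n$. An experimenter who randomizes the composition of offers escapes this requirement.

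The closest work on spillovers either assumes IOR \citep{KI,DGOS}, or identifies complier effects tied to the assignment mechanism \citep{IJM,HY}. \citet{VB} allows spillovers in take-up, but for groups larger than pairs he assumes that potential outcomes are independent of peers' compliance types. \citet{Wu} identifies marginal spillover effects when take-up responds to peers' instruments through threshold functions common to all groups. We impose neither restriction. To our knowledge, no earlier paper recovers population-average structural spillovers from a saturation experiment when unobserved peer effects on take-up are confounded in this way.

Our problem is also a triangular model with a continuous treatment. Control function methods \citep{IN,MT} require scalar first-stage heterogeneity, and without it instruments generally deliver weighted derivatives \citep{AGI}. That first-stage monotonicity alone does not identify the structural function is known from \citet{HHKM} and \citet{HHM}. The perturbation in our lower bound is in the spirit of the latter paper. We borrow three further ideas: rotating a curve separates a slope from a level \citep{Bres}, identification amounts to the existence of suitable weights \citep{NPS}, and Bernoulli assignment reveals derivatives with respect to assignment probabilities \citep{HLW}.

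Section~\ref{sec:notation} sets out the model, Section~\ref{sec:id} studies identification, and Section~\ref{sec:est} gives the estimator and the lower bound. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Notation and Assumptions}\label{sec:notation}

We observe $G$ independent and identically distributed groups, each with $n\ge2$ members. A baseline covariate divides each group into $J$ strata with positive shares $w=(w_1,\dots,w_J)^\top$. Person $i$ in group $g$ has stratum $j(i)$, offer $Z_{ig}\in\{0,1\}$, take-up $D_{ig}\in\{0,1\}$ and outcome $Y_{ig}$. Her \emph{exposure} and her group's take-up rate are
\[
\bar D_{ig}=\frac1{n-1}\sum_{k\ne i}D_{kg},\qquad \widehat D_g=\frac1n\sum_kD_{kg},
\]
so that $|\bar D_{ig}-\widehat D_g|\le 1/n$. Primes denote derivatives.

\begin{assump}[Population]\label{a:pop}
Each group has a latent type $\omega_g$, which determines continuously differentiable take-up curves $F_g=(F_{g1},\dots,F_{gJ})^\top\colon[0,1]\to[\underline c,1]^J$ with $|F_{gj}'|\le L$, for known constants $\underline c,L>0$. Given $\omega_g$, the pairs $(U_{ig},Y_{ig}(\cdot,\cdot))$ are independent across $i$ and identically distributed within strata, and $U_{ig}$ is uniform on $[0,1]$. Potential outcomes are jointly measurable and bounded by $\bar K$, and $Y_{ig}=Y_{ig}(D_{ig},\bar D_{ig})$.
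\end{assump}

Call person $(i,g)$ a \emph{complier at exposure $x$} if $C_{ig}(x)\equiv\one\{U_{ig}\le F_{g,j(i)}(x)\}$ equals one. Potential outcomes may depend on $U_{ig}$ and on $F_g$ in any way.

\begin{assump}[Strategic Take-up]\label{a:game}
$D_{ig}=Z_{ig}\,C_{ig}(\bar D_{ig})$ for every $i$.
\end{assump}

Assumption~\ref{a:game} says that take-up is a pure Nash equilibrium of a threshold game \citep{Gran}. One always exists if, for example, the curves are increasing. If there are several, the choice among them may depend on anything in the group, including offers and potential outcomes. We do not require $L<1$. IOR is the special case of flat curves.

\begin{assump}[Design]\label{a:design}
Each group is assigned a saturation $S_g$ with a continuous, positive density $\pi$ on $(0,\bar s)$, and independently a mix $M_g$. The mix takes finitely many values, each with positive entries that sum to one and satisfy $\bar sM_{gj}\le w_j$. Given $(S_g,M_g)$, offers are independent, with probability $S_gM_{gj}/w_j$ in stratum $j$. The saturation, mix and offers are jointly independent of the type and of all $(U_{ig},Y_{ig}(\cdot,\cdot))$.
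\end{assump}

We consider two cases. In the \emph{ordinary design} $M_g=w$, so everyone in a group is offered treatment with probability $S_g$. This is the Bernoulli design of DGOS, except that saturations are continuous. Rich saturations are needed even under IOR if outcomes are to be left unrestricted, and Section~\ref{sec:est} also covers a finite grid. In a \emph{mixed design} the matrix $Q=\E[M_gM_g^\top]$ is invertible. With two strata, a coin flip that tilts offers towards one or the other is enough.

Our targets are the average untreated outcome $\mu(x)=\E[Y_{ig}(0,x)]$ and the effects
\[
\mathrm{IE}_0(x,\Delta)=\mu(x+\Delta)-\mu(x),\qquad
\mathrm{DE}(x)=\E[Y_{ig}(1,x)-Y_{ig}(0,x)\mid C_{ig}(x)=1],
\]
where $i$ is drawn at random from the group. Under IOR these are the population indirect effect and the direct effect on the treated of DGOS. We study them on
\[
\X=\bigl(0,\ \underline c\min\{\bar s,1/L\}\bigr),
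\]
a range of exposures that every group can be made to reach. Under the random coefficients model of DGOS, $\mu(x)=f(x)^\top\E[\theta_{ig}]$. Its values on $\X$ then determine it everywhere, provided that the basis functions in $f$ are linearly independent there.

Finally, let $\mu_{0g}(x)$ and $\mu_{1g}(x)$ be the $J$-vectors of stratum means of $Y_{ig}(0,x)$ and $Y_{ig}(C_{ig}(x),x)$ given $\omega_g$, and put
\[
H_g(x)=\bigl(x,\ F_g(x),\ \mu_{0g}(x),\ \mu_{1g}(x)\bigr).
\]
Our targets are functions of $\E[H_g(x)]$, since
\begin{equation}\label{eq:targets}
\mu(x)=w^\top\E[\mu_{0g}(x)],\qquad
\mathrm{DE}(x)=\frac{w^\top\E[\mu_{1g}(x)-\mu_{0g}(x)]}{w^\top\E[F_g(x)]}.
\end{equation}

\section{Identification}\label{sec:id}

Like DGOS, we first study identification in the limit of large groups. There everyone in group $g$ has the same exposure $X_g$, which solves
\begin{equation}\label{eq:equil}
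X_g=S_g\,M_g^\top F_g(X_g).
\end{equation}
The \emph{large-group data} consist of $(S_g,M_g)$ and the within-group distribution of strata, offers, take-up and outcomes. They reveal $H_g(X_g)$, and in particular the acceptance rates $C_g=F_g(X_g)$. They do not reveal the slopes $F_g'(X_g)$.

\subsection{Selection on the Social Multiplier}

The key object is the vector of intercepts of the tangents to the take-up curves,
\[
V_g(x)=F_g(x)-xF_g'(x).
\]

\begin{lem}\label{lem:density}
Under Assumptions~\ref{a:pop} and~\ref{a:design}, let $X_g$ be any solution of \eqref{eq:equil}. Given $\omega_g$ and $M_g=m$, the restriction to $\X$ of the law of $X_g$ has the positive density
\[
\pi\!\left(\frac{x}{m^\top F_g(x)}\right)\frac{m^\top V_g(x)}{\{m^\top F_g(x)\}^2}.
\]
\end{lem}

Under IOR, $V_g=F_g$. The density then depends on the type only through the acceptance rates, which is why these rates serve as a control function. Without IOR the density contains the additional factor $m^\top V_g/m^\top F_g=1-S_gm^\top F_g'$, the reciprocal of the social multiplier. This factor is unobserved and may be correlated with outcomes. The lemma also suggests a remedy, because the unobserved term $m^\top V_g$ is \emph{linear in the mix}. A signed combination of mixes may therefore cancel it.

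\subsection{A Necessary and Sufficient Condition}

\begin{assump}[Invariance]\label{a:inv}
There is a known measurable function $a(x,c)\in\mathbb R^J$ such that, almost surely,
\begin{equation}\label{eq:inv}
a\bigl(x,F_g(x)\bigr)^\top V_g(x)=1\quad\text{for almost every }x\in\X.
\end{equation}
\end{assump}

\begin{thm}\label{thm:id}
Suppose that Assumptions~\ref{a:pop} and~\ref{a:design} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:inv}, the large-group data from any mixed design identify $\E[H_g(x)]$ for almost every $x\in\X$. Hence they identify $\mu$, $\mathrm{IE}_0$, $\mathrm{DE}$ and the average take-up curves.
\item[(ii)] Fix a distribution of take-up curves for which no measurable function satisfies \eqref{eq:inv}. There are three populations with this distribution of curves whose large-group data have the same law, whatever the distribution of the mix. In the first nobody experiences a spillover. In the other two $\int_\X\{\mu(x)-\mu(0)\}\,dx$ is positive and negative, respectively.
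\end{enumerate}
\end{thm}

Part (ii) holds the distribution of take-up curves fixed, so no further knowledge of that distribution can substitute for \eqref{eq:inv}. Both parts leave the dependence of outcomes on exposure unrestricted.

\subsection{Identification in Practice}

Assumption~\ref{a:inv} holds whenever some function of the acceptance rates is unaffected by peers and is not scale-free. Suppose that $\Psi(F_g(x))$ does not depend on $x$, although it may differ across groups. Differentiating gives $\nabla\Psi^\top F_g'=0$, so \eqref{eq:inv} holds with
\[
a(x,c)=\frac{\nabla\Psi(c)}{c^\top\nabla\Psi(c)},
\]
provided that the denominator does not vanish. Table~\ref{tab:ex} lists examples with two strata. The second and third extend the linear-in-means model of \citet{Manski} and the logit model of \citet{BD} by giving each group its own unrestricted peer effect function.

\begin{table}[ht]
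\centering
\small
\begin{tabular}{lll}
\hline
Take-up model & Invariant $\Psi(c)$ & $a(x,c)^\top$\\
\hline
IOR in stratum 1 only & $c_1$ & $(1/c_1,\ 0)$\\[2pt]
$F_{gj}(x)=u_{gj}+b_g(x)$ & $c_2-c_1$ & $(-1,\ 1)/(c_2-c_1)$\\[2pt]
$\operatorname{logit}F_{gj}(x)=u_{gj}+b_g(x)$ & $\operatorname{logit}c_2-\operatorname{logit}c_1$ & $\bigl(-\frac{1-c_1}{c_1}\cdot\frac{1-c_2}{1-c_1},\ \frac{1-c_1}{c_2}\bigr)/(c_2-c_1)$\\[4pt]
\hline
\end{tabular}
\caption{Examples of Assumption~\ref{a:inv}. The intercepts $u_{g1}\ne u_{g2}$ and the function $b_g(\cdot)$ are unobserved and may be arbitrarily related to potential outcomes.}\label{tab:ex}
\end{table}

More generally, $F_{gj}(x)=\Lambda(u_{gj}+b_g(x))$ with $u_{g1}\neq u_{g2}$ satisfies the assumption for any known link with $\Lambda'>0$ and $\Lambda/\Lambda'$ strictly monotone. This includes the probit. The assumption fails if peers rescale all acceptance rates by a common factor whose slope is not determined by the exposure and the rates. With a single stratum it says that $F_g'(x)$ is a function of $(x,F_g(x))$, which leaves room for only one dimension of heterogeneity. A second stratum is what makes infinite-dimensional heterogeneity possible.

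Invariance has a testable implication: the distribution of $\Psi(C_g)$ must not vary with $S_g$. Sometimes it can even be verified. If the observed acceptance rates all lie on a smooth surface $\Psi=0$, then $\Psi(F_g(x))=0$ throughout $\X$, because the density in Lemma~\ref{lem:density} is positive.

\section{Estimation and Inference}\label{sec:est}

We now return to the game with $n$ players. Theorem~\ref{thm:id}(i) does not apply to the ordinary design, whose mix is constant. We show that the chance variation lost in passing to the limit can take its place.

\subsection{Using Chance Imbalance in Offers}

Let $\widehat H_g=(\widehat D_g,\widehat C_g,\widehat Y_{0g},\widehat Y_{1g})$ collect the take-up rate and, for each stratum, the acceptance rate among those offered, the mean outcome of those not offered, and the mean outcome of those offered. Empty averages are set to zero. Both $\widehat H_g$ and $H_g(x)$ lie in $\mathcal H=[0,1]^{J+1}\times[-\bar K,\bar K]^{2J}$. Write $\osc_I$ for the supremum minus the infimum of a function over $I$.

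\begin{assump}[Smoothness]\label{a:smooth}
The functions $F_g,\mu_{0g},\mu_{1g}$ have two continuous derivatives bounded by $\bar K$. For every interval $I\subseteq[0,1]$ and $d\in\{0,1\}$, $\E[\osc_IY_{ig}(d,\cdot)\mid\omega_g]\le\bar K|I|$.
\end{assump}

The second condition allows both Lipschitz outcomes and binary outcomes that cross a threshold. Fix $[x_L,x_U]\subset\X$. Call $\Phi\colon\mathcal H\to\mathbb R$ a \emph{test function} if it is twice continuously differentiable and vanishes when its first argument lies outside $[x_L,x_U]$. We estimate parameters of the form
\[
\vartheta=\int\E\bigl[\Phi(H_g(x))\bigr]\,dx.
\]
For example, $\Phi(x,c,y_0,y_1)=k(x)\,w^\top y_0$ gives $\vartheta=\int k\mu$. In the linear model $Y_{ig}(0,x)=\alpha_{ig}+\gamma_{ig}x$, a kernel with $\int k=0$ and $\int xk=1$ gives exactly the average spillover $\E[\gamma_{ig}]$. Other bases are handled in the same way. Without a functional form, narrow kernels approximate each term in \eqref{eq:targets}.

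Let $\bar Z_{gj}$ be the realized offer rate in stratum $j$, and define
\[
\eta_{gj}=\frac{n(\bar Z_{gj}-S_g)}{S_g(1-S_g)},\qquad
\lambda(s)=\frac{\one\{x_L\le s\le x_U/\underline c\}}{\pi(s)}.
\]
The vector $\eta_g$ measures chance imbalance. Set
\[
\begin{array}{lll}
\text{ordinary design:}&\widehat V_g=\lambda(S_g)\,(w^\top\widehat C_g)\,(\widehat C_g+\widehat D_g\,\eta_g),& r_n=n;\\[4pt]
\text{mixed design:}&\widehat V_g=\lambda(S_g)\,(M_g^\top\widehat C_g)^2\,Q^{-1}M_g,& r_n=1.
\end{array}
\]
The next theorem says that, inside an expectation, the observed vector $\widehat V_g$ acts like the unobserved vector $V_g$ evaluated at a uniformly assigned exposure. It does not use Assumption~\ref{a:inv}.

\begin{thm}\label{thm:moment}
Under Assumptions~\ref{a:pop}--\ref{a:design} and~\ref{a:smooth}, in either design and for every test function $\Phi$,
\[
\left\|\E\bigl[\widehat V_g\,\Phi(\widehat H_g)\mid\omega_g\bigr]-\int V_g(x)\,\Phi(H_g(x))\,dx\right\|\le K\sqrt{r_n}\,\frac{\log n}{n}.
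\]
The constant $K$ does not depend on $n$, the type, or the equilibrium selection rule.
\end{thm}

One consequence is that an untargeted experiment is informative about targeted policies. Consider a policy with another mix $m^*$ and a smooth saturation density $\pi^*$. By the formula in Lemma~\ref{lem:density}, the large-group mean of a test function under this policy is $\int\E[a^{*\top}V_g\Phi]\,dx$, where $a^*(x,c)=\pi^*(x/m^{*\top}c)\,m^*/(m^{*\top}c)^2$. Theorem~\ref{thm:moment} recovers this quantity with no invariance assumption.

For structural effects we combine Theorem~\ref{thm:moment} with \eqref{eq:inv}. Our estimator is
\[
\widehat\vartheta=\frac1G\sum_{g=1}^GT_g,\qquad T_g=a(\widehat D_g,\widehat C_g)^\top\widehat V_g\ \Phi(\widehat H_g).
\]
Let $\widehat\sigma^2$ be the sample variance of the $T_g$.

\begin{thm}\label{thm:est}
Suppose that Assumptions~\ref{a:pop}--\ref{a:smooth} hold, with $a$ twice continuously differentiable on $[0,1]^{J+1}$. Then, in either design:
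\begin{enumerate}
\item[(i)] uniformly over populations and equilibrium selection rules,
\[
\E\bigl[(\widehat\vartheta-\vartheta)^2\bigr]\le K\,r_n\left(\frac1G+\frac{\log^2n}{n^2}\right);
\]
\item[(ii)] if $G\to\infty$, $G\log^2n/n^2\to0$ and $\operatorname{Var}(T_g)/r_n$ is bounded away from zero, then $\sqrt G(\widehat\vartheta-\vartheta)/\widehat\sigma\to_dN(0,1)$.
\end{enumerate}
\end{thm}

The functions in Table~\ref{tab:ex} have smooth extensions as long as their denominators stay away from zero in the population. In the ordinary design $\widehat\vartheta$ is consistent whenever $n\to\infty$ and $G/n\to\infty$. Because $\E[H_g(x)]$ is Lipschitz, letting the kernel shrink slowly enough then gives consistent estimators of $\mathrm{IE}_0$ and $\mathrm{DE}$ themselves.

If saturations are instead drawn uniformly from the grid $\{\bar s/N,2\bar s/N,\dots,\bar s\}$, one can set $\pi=1/\bar s$. The integrals over $S_g$ in the proof of Theorem~\ref{thm:moment} become Riemann sums of Lipschitz functions, which adds $O(1/N)$ to the bias.

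\subsection{How Many Groups Are Needed}

The factor $r_n=n$ is not a defect of our estimator. Consider two strata of equal size and the linear model
\begin{equation}\label{eq:linear}
\begin{gathered}
F_{g1}(x)=u_g-0.1+b_gx,\qquad F_{g2}(x)=u_g+0.1+b_gx,\\
Y_{ig}(0,x)=\alpha_g+\gamma_gx,\qquad Y_{ig}(1,x)=0,
\end{gathered}
\end{equation}
in which the smallest equilibrium is played. Fix any $\bar b\in(0,0.1]$. Let $\mathcal P$ contain all distributions of $(u_g,b_g,\alpha_g,\gamma_g)$ on $[0.3,0.5]\times[0,\bar b]\times[-1,1]^2$. Each satisfies Assumption~\ref{a:inv} with $a=(-5,5)^\top$.

\begin{thm}\label{thm:lower}
There is a constant $c_0>0$, depending only on $\bar b$, such that in the ordinary design with any distribution of saturations, for all $G$ and all even $n$,
\[
\inf_{\widehat\gamma}\ \sup_{\mathcal P}\ \E\bigl|\widehat\gamma-\E[\gamma_g]\bigr|\ \ge\ c_0\min\bigl\{1,\sqrt{n/G}\bigr\}.
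\]
The infimum is over all estimators based on the individual-level data.
\end{thm}

Combining Theorems~\ref{thm:est} and~\ref{thm:lower} gives a sharp threshold.

\begin{cor}
Consider the ordinary design and any class of populations that contains $\mathcal P$ and satisfies the conditions of Theorem~\ref{thm:est} with a common $a$ and common constants. Let $\vartheta=\int k\mu$ for a smooth $k$ supported in $[x_L,x_U]$ with $\int k=0$ and $\int xk=1$. As $n\to\infty$, a uniformly consistent estimator of $\vartheta$ exists if and only if $G/n\to\infty$. For $n\le G\le n^2/\log^2n$ the minimax error is of exact order $\sqrt{n/G}$.
\end{cor}

The lower bound holds with arbitrarily weak peer effects on take-up, a known selection rule, and the linear outcome model that DGOS use in their application. That application has only about twice as many groups as members per group, so chance imbalance alone is unlikely to be very informative there. The ordinary design is better suited to many groups of moderate size. When groups are large, the experimenter should randomize the mix, which reduces the order of the variance by a factor of $n$.

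\section{Conclusion}\label{sec:concl}

We have shown that population-average spillovers can be recovered from a saturation experiment when subjects respond to each other's take-up. One invariance restriction replaces IOR, and with unrestricted outcomes it is necessary in large groups. Bernoulli offers supply the required variation when groups are numerous relative to their size, and a randomized mix supplies it otherwise.

Some questions remain. Since the set of compliers changes with exposure, we do not recover spillovers for a fixed population of treated individuals. Our use of chance imbalance requires that subjects respond to realized take-up, as in Assumption~\ref{a:game}, and not only to an announced saturation. We also do not know the optimal rate when $G$ exceeds $n^2/\log^2n$.

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section{Proofs}

We drop the subscript $g$. The constant $K$ may change from line to line. Like the constants in $O(\cdot)$ terms, it never depends on $n$, $G$, the type or the selection rule.

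\begin{proof}[Proof of Lemma~\ref{lem:density}]
Put $\tau(x)=x/m^\top F(x)$. For $x\in\X$ we have $\tau(x)\le x/\underline c<\min\{\bar s,1/L\}$. When $S=\tau(x)$, the right side of \eqref{eq:equil} is therefore a contraction, and $x$ is its only fixed point. Conversely, $X=x$ implies $S=\tau(x)$. Moreover $\tau'=m^\top V/(m^\top F)^2$, which is positive on $\X$ because $V_j(x)\ge\underline c-xL>0$. Since $S$ is independent of $(\omega,M)$, the density is $\pi(\tau(x))\tau'(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{Part (i).} Define $W=(M^\top C)^2\,a(X,C)^\top Q^{-1}M/\pi(S)$. For a Borel set $B\subseteq\X$ and $N>0$, let $\varphi(x)=H(x)\one\{x\in B,\ \|a(x,F(x))\|\le N\}$. Both $W$ and $\varphi(X)$ are observed. By Lemma~\ref{lem:density} their product is integrable, and
\[
\E[W\varphi(X)\mid\omega]=\int a(x,F(x))^\top Q^{-1}\E[MM^\top]V(x)\,\varphi(x)\,dx=\int\varphi(x)\,dx.
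\]
Taking expectations and letting $N\to\infty$ identifies $\int_B\E[H(x)]\,dx$ for every $B$. The rest follows from \eqref{eq:targets}.

\emph{Part (ii).} Let $\xi$ be uniform on $\X$ and independent of $F$. Write $V=V(\xi)$, and write $\E_*$ for expectation given $(\xi,F(\xi))$. Project the constant one on $V$: put $a_0=\E_*[VV^\top]^{+}\E_*[V]$, using the Moore--Penrose inverse, and $R=1-a_0^\top V$. The vector $\E_*[V]$ lies in the range of $\E_*[VV^\top]$. Hence $\E_*[RV]=0$ and $\E_*[R]=\E_*[R^2]$. By hypothesis $\Prob(R\ne0)>0$.

Let $\bar v$ bound $\|V\|$, and put $\rho=R/\{2(1+\bar v\|a_0\|)\}$. This is a measurable function $\rho(\xi,F)$ with $|\rho|\le1/2$. The denominator is a function of $(\xi,F(\xi))$, so
\begin{equation}\label{eq:orth}
\E_*[\rho V]=0,\qquad\E[\rho]>0.
\end{equation}
Set $\rho(x,F)=0$ for $x\notin\X$. Add to the type an independent uniform variable $e$, and for $\sigma\in\{0,1,-1\}$ give every member of the group the potential outcomes
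\[
Y_i(d,x)=\one\{e\le1/2+\sigma\rho(x,F)\},\qquad d=0,1.
\]
Select the smallest solution of \eqref{eq:equil}. The large-group data are then a function of $(S,M,X,C)$, whose law does not involve $\sigma$, and of the common binary outcome. Their law is free of $\sigma$ if $\rho(X,F)$ has mean zero given $(S,M,X,C)$. Since $S=X/M^\top C$, it suffices to consider bounded functions $\psi(X,C)$ at each $M=m$. By Lemma~\ref{lem:density} and \eqref{eq:orth},
\[
\E[\rho(X,F)\psi(X,C)\mid M=m]
=|\X|\,\E\!\left[\psi(\xi,F(\xi))\frac{\pi(\xi/m^\top F(\xi))}{\{m^\top F(\xi)\}^2}\,m^\top\E_*[\rho V]\right]=0.
\]
Finally, $\int_\X\{\mu(x)-\mu(0)\}\,dx=\sigma|\X|\,\E[\rho]$, and outcomes do not depend on $x$ when $\sigma=0$.
\end{proof}

The proof of Theorem~\ref{thm:moment} needs an approximation to the finite game whose error is much smaller than $n^{-1/2}$. Put $\delta_n=(\log n)/n$. Let $\widehat s$ be the vector with entries $\widehat s_j=w_j\bar Z_j$, so that $\widehat D=\widehat s^\top\widehat C$. For $\epsilon\in(0,1)$ define the convex set
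\[
\mathcal S_\epsilon=\Bigl\{s:\ \epsilon\le s_j\le w_j-\epsilon\text{ for all }j,\quad L\textstyle\sum_js_j\le1-\epsilon\Bigr\}.
\]
For $s\in\mathcal S_\epsilon$ the function $x-s^\top F(x)$ is negative at zero, positive at one, and has slope at least $\epsilon$. Its unique zero $h(s)$ has two bounded derivatives, with
\begin{equation}\label{eq:grad}
\nabla h(s)=\frac{F(h(s))}{1-s^\top F'(h(s))}.
\end{equation}

\begin{lem}\label{lem:finite}
Under Assumptions~\ref{a:pop}--\ref{a:design} and~\ref{a:smooth}, for every test function $\Phi$ and whenever $\widehat s\in\mathcal S_\epsilon$,
\[
\E[\Phi(\widehat H)\mid\omega,S,M,Z]=\Phi\bigl(H(h(\widehat s))\bigr)+O(\delta_n).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
All probabilities are conditional on $(\omega,S,M,Z)$. Put $x^*=h(\widehat s)$. Every coordinate of $\widehat H$ other than the first is an average $\widehat\psi$ of $\psi_i(\bar D_i)$ over a cell of at least $\epsilon n$ people, where $\psi_i(x)$ is $C_i(x)$, $Y_i(0,x)$ or $Y_i(C_i(x),x)$. Within a cell the functions $\psi_i$ are independent, identically distributed and bounded. Their mean $\bar\psi$ is the matching coordinate of $H$. The function $C_i$ is constant on an interval $I$ unless $U_i\in F_{j(i)}(I)$, which has probability at most $L|I|$. Together with Assumption~\ref{a:smooth}, this gives
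\begin{equation}\label{eq:osc}
\E[\osc_I\psi_i]\le K|I|.
\end{equation}
Intervals below are understood to be intersected with $[0,1]$.

\emph{Step 1: mean squares.} For $t=0,\dots,n$ let $I_t=[(t-1)/n,(t+1)/n]$. If $\widehat D=t/n$, every $\bar D_i$ lies in $I_t$. Then $\widehat\psi$ lies between the cell averages of $\inf_{I_t}\psi_i$ and $\sup_{I_t}\psi_i$. By \eqref{eq:osc}, both averages have means within $K/n$ of $\bar\psi(t/n)$. Hoeffding's inequality and a union bound over $t$ give
\begin{equation}\label{eq:ms}
\E\|\widehat H-H(\widehat D)\|^2\le K\delta_n.
\end{equation}
Define $\nu=\widehat D-\widehat s^\top F(\widehat D)=\widehat s^\top\{\widehat C-F(\widehat D)\}$. The slope bound gives $|\widehat D-x^*|\le|\nu|/\epsilon$, so $\E(\widehat D-x^*)^2\le K\delta_n$.

\emph{Step 2: every equilibrium can be located without person $i$.} Let $\mathcal E$ be the event that, for every stratum $j$ and interval $I$,
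\[
\tfrac1n\#\{k: j(k)=j,\ Z_k=1,\ U_k\in I\}\le(1+\epsilon)\widehat s_j|I|+K\delta_n.
\]
By Bernstein's inequality, a binomial variable exceeds $(1+\epsilon)$ times its mean by more than $z$ with probability at most $e^{-\epsilon z/3}$. Apply this with $z$ a multiple of $\log n$ to the $O(n^2)$ intervals with endpoints on the grid $\{0,1/n,\dots,1\}$. Any interval is contained in one of these that is longer by at most $2/n$. Hence $\Prob(\mathcal E^c)\le1/n$ for $K$ large enough.

Put $\Gamma(x)=n^{-1}\sum_kZ_kC_k(x)$. On $\mathcal E$, for all $x$ and $\tilde x$,
\begin{equation}\label{eq:contract}
|\Gamma(x)-\Gamma(\tilde x)|\le(1-\epsilon^2)|x-\tilde x|+K\delta_n,\qquad|\widehat D-\Gamma(\widehat D)|\le K\delta_n.
\end{equation}
The first bound counts those offered whose $U_k$ lies between $F_{j(k)}(x)$ and $F_{j(k)}(\tilde x)$. The second holds because $D_k\ne Z_kC_k(\widehat D)$ requires $U_k$ to be within $L/n$ of $F_{j(k)}(\widehat D)$.

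Let $\Gamma_{-i}$ omit the $i$th term of $\Gamma$, and let $\xi_i$ be the smallest minimizer of $|x-\Gamma_{-i}(x)|$ over the grid. Then $\xi_i$ is independent of $\psi_i$. Since $\widehat D$ is a grid point and $|\Gamma-\Gamma_{-i}|\le1/n$, we have $|\xi_i-\Gamma(\xi_i)|\le K\delta_n$ on $\mathcal E$. Now \eqref{eq:contract} gives $|\xi_i-\widehat D|\le(1-\epsilon^2)|\xi_i-\widehat D|+K\delta_n$. Thus on $\mathcal E$, whichever equilibrium is played, $\widehat D$ and $\bar D_i$ both lie within $K\delta_n$ of $\xi_i$.

\emph{Step 3: means.} By independence, $\E[\psi_i(\xi_i)]=\E[\bar\psi(\xi_i)]$. Applying \eqref{eq:osc} conditionally on $\xi_i$,
\[
\E|\psi_i(\bar D_i)-\psi_i(\xi_i)|\le\E\bigl[\osc_{[\xi_i-K\delta_n,\,\xi_i+K\delta_n]}\psi_i\bigr]+K\,\Prob(\mathcal E^c)\le K\delta_n.
\]
Also $\E|\bar\psi(\xi_i)-\bar\psi(\widehat D)|\le K\delta_n$, because $\bar\psi$ is Lipschitz. Averaging over each cell gives
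\begin{equation}\label{eq:mean}
\E[\widehat H-H(\widehat D)]=O(\delta_n),
\end{equation}
and in particular $\E[\nu]=O(\delta_n)$. Since $\nu=\{1-\widehat s^\top F'(x^*)\}(\widehat D-x^*)+O((\widehat D-x^*)^2)$, Step~1 yields $\E[\widehat D-x^*]=O(\delta_n)$. By Taylor's theorem, $H(\widehat D)-H(x^*)$ has mean and mean square $O(\delta_n)$. By \eqref{eq:ms} and \eqref{eq:mean}, so does $\widehat H-H(x^*)$. A second-order expansion of $\Phi$ around $H(x^*)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Only saturations in $[x_L,x_U/\underline c]$ receive weight. This is a compact subset of $(0,\min\{\bar s,1/L\})$, so we can choose $\epsilon$ such that $\mathcal S_\epsilon$ contains a ball of fixed radius around every relevant value of $SM$. Write $\phi(x)=\Phi(H(x))$ and $X=h(SM)$. Lemma~\ref{lem:finite} and Taylor's theorem give
\begin{equation}\label{eq:expand}
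\E[\Phi(\widehat H)\mid\omega,S,M,Z]=\phi(X)+\phi'(X)\nabla h(SM)^\top(\widehat s-SM)+O\bigl(\delta_n+\|\widehat s-SM\|^2\bigr).
\end{equation}
This also holds when $\widehat s\notin\mathcal S_\epsilon$, since then $\|\widehat s-SM\|$ is bounded away from zero and the other terms are bounded. Given $(\omega,S,M)$, the vector $\widehat s$ has mean $SM$, and $\E\|\widehat s-SM\|^p\le Kn^{-p/2}$ for $1\le p\le4$. Therefore
\begin{equation}\label{eq:level}
\E[\Phi(\widehat H)\mid\omega,S,M]=\phi(X)+O(\delta_n).
\end{equation}
Because $\underline cS\le X\le S$, the exposure $X$ increases through all of $[x_L,x_U]$ as $S$ runs over $[x_L,x_U/\underline c]$. We may thus change variables from $S$ to $x$, with $dS=\{M^\top V/(M^\top F)^2\}\,dx$.

\emph{Mixed design.} For each value of $M$, apply \eqref{eq:level} to the test function $(M^\top c)^2\Phi$ and integrate over $S$. This gives
\[
\E[\widehat V\Phi(\widehat H)\mid\omega]=\int Q^{-1}\E[MM^\top]V\phi\,dx+O(\delta_n)=\int V\phi\,dx+O(\delta_n).
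\]

\emph{Ordinary design.} Given $(\omega,S)$, the rates $\bar Z_j$ are independent with mean $S$ and variance $S(1-S)/(nw_j)$. Hence $\eta$ has mean zero, $\eta(\widehat s-Sw)^\top$ has mean equal to the identity matrix, and $\|\eta\|\le Kn\|\widehat s-Sw\|$. Multiplying \eqref{eq:expand} by $\eta$ and taking expectations,
\begin{equation}\label{eq:slope}
\E[\eta\,\Phi(\widehat H)\mid\omega,S]=\phi'(X)\nabla h(Sw)+O(\sqrt n\,\delta_n).
\end{equation}
Put $\bar F=w^\top F$. We treat the two terms of $\widehat V$ in turn. For the first, apply \eqref{eq:level} to each coordinate of $(w^\top c)\,c\,\Phi$ to obtain
\begin{equation}\label{eq:first}
\E[\lambda(S)(w^\top\widehat C)\,\widehat C\,\Phi(\widehat H)\mid\omega]=\int\Bigl(F-xF\frac{\bar F'}{\bar F}\Bigr)\phi\,dx+O(\delta_n).
\end{equation}
For the second, apply \eqref{eq:slope} to the test function $x(w^\top c)\Phi$. By \eqref{eq:grad}, $\nabla h(Sw)=\{F(X)/\bar F(X)\}\,dX/dS$. Changing variables and integrating by parts,
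\begin{align}
\E[\lambda(S)(w^\top\widehat C)\,\widehat D\,\eta\,\Phi(\widehat H)\mid\omega]
&=\int(x\bar F\phi)'\,\frac F{\bar F}\,dx+O(\sqrt n\,\delta_n)\notag\\
&=-\int\Bigl(xF'-xF\frac{\bar F'}{\bar F}\Bigr)\phi\,dx+O(\sqrt n\,\delta_n).\label{eq:second}
\end{align}
There are no boundary terms, since $\phi$ vanishes at $x_L$ and $x_U$. The sum of \eqref{eq:first} and \eqref{eq:second} is $\int(F-xF')\phi\,dx+O(\sqrt n\,\delta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Apply the $j$th coordinate of Theorem~\ref{thm:moment} to the test function $a_j\Phi$, and sum over $j$. By \eqref{eq:inv}, $|\E[T]-\vartheta|\le K\sqrt{r_n}\,\delta_n$. In a mixed design $T$ is bounded. In the ordinary design $|T|\le K(1+n\|\widehat s-Sw\|)$. In both cases $\E[T^4]\le Kr_n^2$, so $\operatorname{Var}(T)\le Kr_n$. Part (i) follows because groups are independent.

For part (ii), the variables $T_g/\sqrt{r_n}$ have bounded fourth moments and variances bounded away from zero. Lyapunov's theorem applies to their average, and Chebyshev's inequality gives $\widehat\sigma^2/\operatorname{Var}(T)\to_p1$. The ratio of bias to standard error is $O(\sqrt G\,\delta_n)$, which tends to zero.
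\end{proof}

The last proof uses two published results. The first is the ballot theorem of \citet{Takacs}: if $k_1,\dots,k_t$ are exchangeable nonnegative integer random variables, then given that their sum equals $k\le t$, the probability that $k_1+\dots+k_r<r$ for all $r=1,\dots,t$ is $1-k/t$. The second is the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}: the empirical distribution function of $N$ independent draws is farther than $z$ from the true one in the supremum norm with probability at most $2e^{-2Nz^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the exact likelihood.} Fix the type and the set $O$ of people offered treatment. Let $A\subseteq O$ have $t$ members, $t_j$ of them in stratum $j$. Put
\[
x=\frac t{n-1},\quad\ell=u+bx,\quad c_1=\ell-0.1,\quad c_2=\ell+0.1,\quad\kappa=\frac1{n-1}\Bigl(\frac{t_1}{c_1}+\frac{t_2}{c_2}\Bigr).
\]
When $t=n$ we extend \eqref{eq:linear} linearly. Always $x\le2$, and $c_j=F_j(x)\in[0.2,0.8]$.

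The smallest equilibrium is reached by starting with nobody treated and adding willing members of $O$ one at a time. It therefore equals $A$ if and only if (a) the members of $A$ can be ordered so that the $k$th is a complier at exposure $(k-1)/(n-1)$, and (b) nobody in $O\setminus A$ is a complier at $x$. These conditions imply that $A$ is exactly the set of members of $O$ who are compliers at $x$. That event has probability
\[
p(A\mid O,\ell)=\prod_{i\in A}c_{j(i)}\prod_{i\in O\setminus A}(1-c_{j(i)}).
\]
Condition on it, and suppose that $t\ge1$. For $i\in A$ let $N_i\in\{0,\dots,t\}$ be the least number of treated peers at which $i$ complies. The $N_i$ are independent. By linearity, $\Prob(N_i=k)=b/\{(n-1)c_{j(i)}\}$ for every $k=1,\dots,t$. The counts $k_r=\#\{i\in A:N_i=t+1-r\}$, $r=1,\dots,t$, are therefore exchangeable. Their sum is at most $t$ and has mean $tb\kappa$. Condition (a) says that $k_1+\dots+k_r<r$ for all $r\le t$. The ballot theorem now gives
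\begin{equation}\label{eq:lik}
\Prob(\text{the treated set is }A\mid O,\omega)=p(A\mid O,\ell)\,(1-b\kappa),
\end{equation}
which also holds for $t=0$. Note that $b\kappa\le bx/c_1\le bx/(0.2+bx)\le1/2$.

Every untreated person has outcome $y=\alpha+\gamma x$, and every treated person has outcome zero. We may reveal $(S,O,A,\ell,y)$ to the researcher, since the data are a function of these. For a function $q(u,b,\alpha,\gamma)$ define
\[
\mathcal R_x[q](\ell,y)=\iint q(\ell-bx,\ b,\ y-\gamma x,\ \gamma)\,db\,d\gamma.
\]
If the type has density $q$, then by \eqref{eq:lik} the density of $(A,\ell,y)$ given $(S,O)$ is
\begin{equation}\label{eq:dens}
p(A\mid O,\ell)\,\bigl\{\mathcal R_x[q]-\kappa\,\mathcal R_x[bq]\bigr\}.
\end{equation}

\emph{Step 2: two populations.} Let $q_0$ be the uniform density on the box that defines $\mathcal P$. Let $\chi\ge0$ be a nonzero smooth function supported in its interior, and put
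\[
\zeta=u^{-1}(\partial_u\partial_\gamma\chi-\partial_b\partial_\alpha\chi),
\]
with $\chi$ scaled so that $|\zeta|\le q_0$. Integration by parts gives $\int\zeta=0$ and $\int\gamma\zeta=-\int\chi/u^2\ne0$. For $\varepsilon\in[0,1]$, the function $q_\varepsilon=q_0+\varepsilon\zeta$ is thus a density in $\mathcal P$. Its value of $\E[\gamma]$ differs from that of $q_0$ by $\varepsilon\int\chi/u^2$.

For smooth, compactly supported $q$, the integral of a total derivative in $b$ or in $\gamma$ vanishes. Hence $\mathcal R_x[\partial_bq]=x\mathcal R_x[\partial_uq]$ and $\mathcal R_x[\partial_\gamma q]=x\mathcal R_x[\partial_\alpha q]$. It follows that $\mathcal R_x[u\zeta]=0$. Since $u=\ell-bx$ inside the integral, this says that $\mathcal R_x[\zeta]=(x/\ell)\mathcal R_x[b\zeta]$. The densities \eqref{eq:dens} under $q_\varepsilon$ and $q_0$ therefore differ by
\[
\varepsilon\,p(A\mid O,\ell)\,(x/\ell-\kappa)\,\mathcal R_x[b\zeta].
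\]
Let $P_\varepsilon$ be the law of the revealed data for one group. Using $|b\zeta|\le\bar bq_0$ and $b\kappa\le1/2$,
\begin{equation}\label{eq:ratio}
\left|\frac{dP_\varepsilon}{dP_0}-1\right|\le2\bar b\,\varepsilon\left|\kappa-\frac x\ell\right|
=\frac{0.2\,\bar b\,\varepsilon}{(n-1)\ell}\left|\frac{t_1}{c_1}-\frac{t_2}{c_2}\right|.
\end{equation}

\emph{Step 3: the information in one group.} In equilibrium, $t_j$ counts the members of stratum $j$ with $Z_i=1$ and $U_i\le c_j$. Hence
\[
|t_j-nSc_j/2|\le\sup_{v\in[0,1]}\bigl|\#\{i:j(i)=j,\ Z_i=1,\ U_i\le v\}-nSv/2\bigr|.
\]
Apply the Dvoretzky--Kiefer--Wolfowitz inequality, given $S$, to the variables equal to $U_i$ when $Z_i=1$ and to $2$ otherwise. It shows that the right side has second moment at most $Kn$. Since $c_j\ge0.2$, we get $\E(t_1/c_1-t_2/c_2)^2\le Kn$. By \eqref{eq:ratio}, the chi-square divergence of $P_\varepsilon$ from $P_0$ is at most $K\varepsilon^2/n$.

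With $G$ independent groups, the total variation distance between the two laws of the sample is therefore at most $\frac12\{(1+K\varepsilon^2/n)^G-1\}^{1/2}$. This is at most $1/2$ when $\varepsilon$ is a small enough constant multiple of $\min\{1,\sqrt{n/G}\}$. For any estimator, the sum of its mean absolute errors under two laws is at least the gap between their parameters times one minus this distance. One of the two errors is thus at least $\frac14\varepsilon\int\chi/u^2$, which proves the theorem.
\end{proof}

\end{document}
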